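\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{fact}[lemma]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}

\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Adv}{Adv}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\zo}{\{0,1\}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\pparagraph}[1]{\medskip\noindent\textbf{#1}}

\title{Against adaptive statistical adversaries,\\ small memory means low degree}
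\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Blanc and Valiant showed that an algorithm that tolerates an oblivious statistical adversary can be made to tolerate the matching adaptive adversary, at a polynomial cost in samples and time. We show that this equivalence fails exponentially for memory. A natural task on a domain of size $O(q^2)$ can be solved with $O(\log q)$ bits and $\poly(q)$ samples under oblivious additive or subtractive contamination. Under adaptive contamination, at any constant rate, it needs $q^{1/3}$ bits or $\exp(\Omega(q^{1/3}))$ samples. Similar separations hold for strong contamination and label noise.

The cause is general. For a broad class of distribution families with $N$ parameters, one adaptive adversary forces \emph{every} algorithm with $s$ bits of memory and $m$ samples to behave like a polynomial of degree $s\cdot\polylog(mN)$ in the parameters. Low-degree lower bounds therefore become unconditional memory lower bounds. We obtain nearly linear bounds for approximating Max-3XOR and for community detection below the Kesten--Stigum threshold, even when the algorithm sees each constraint or edge superpolynomially many times.
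\end{abstract}

\section{Introduction}

An algorithm that learns from real data has to expect that some of the data is wrong. This is usually modeled with one of two kinds of adversary. An \emph{oblivious} adversary replaces the distribution by a nearby one, from which the algorithm draws independent samples. An \emph{adaptive} adversary waits for the sample to be drawn and then edits it. Answering a question of \cite{BLMT22}, Blanc and Valiant \cite{BV25} proved that the two are equivalent. To defeat the adaptive adversary, one draws polynomially more points and runs the obliviously robust algorithm on a random subsample.

This transformation is cheap in samples and time, but not in memory. The subsample must be fed to the algorithm in random order, and the obvious way to arrange that in a data stream is to store it. An algorithm that used a few counters becomes one that holds its entire input. We ask whether this is necessary, and more broadly:
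\begin{quote}
\textsl{What can an algorithm with little memory do against an adaptive adversary?}
\end{quote}
We show that it can do no more than a low-degree polynomial.

\begin{theorem}[Informal, see Theorem~\ref{thm:main}]\label{thm:informal}
Suppose the input distribution is a sum of $N$ pieces, each governed by its own parameter. There is an adaptive adversary, of arbitrarily small constant rate, against which the acceptance probability of any algorithm with $s$ bits of memory and $m$ samples is close to a polynomial of degree $s\cdot\polylog(mN)$ in the parameters. The same polynomial works under a given product prior and under every prior whose low-degree likelihood ratio with respect to it is bounded.
\end{theorem}

This has three consequences.
\begin{enumerate}
\item Adaptive and oblivious adversaries are exponentially far apart when memory is the resource. This holds for all four standard types of corruption: strong contamination, label noise, subtractive contamination and additive contamination (Theorem~\ref{thm:sep}).
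\item Low-degree lower bounds, which are normally read as evidence of hardness, become proofs of hardness for adaptively robust algorithms with bounded memory (Corollary~\ref{cor:ld} and Theorem~\ref{thm:apps}). The resulting bounds allow far more samples than there are points in the domain. Proving our Max-3XOR bound against the oblivious adversary would show $\mathsf{NP}\not\subseteq\mathsf{L}/\poly$.
\item The proof gives exponential lower bounds for general branching programs, which may query their input adaptively and repeatedly, when a small and slowly drifting set of input symbols is erased (Theorem~\ref{thm:program}). The erasures are random and independent of both the input and the program.
\end{enumerate}

\section{Our results}

\subsection{Algorithms, adversaries and distribution families}

\begin{definition}[Memory-bounded algorithm]
A \emph{$p$-pass, $s$-bit algorithm}, where $p,s\ge1$, reads a sequence of points from left to right $p$ times and keeps a state in $\zo^s$. It starts in a fixed state. On each point it moves to a random new state, whose distribution may depend arbitrarily on the old state, the point, its position and the pass number. The output is a function of the final state.
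\end{definition}

\begin{definition}[The four adversaries]\label{def:adv}
Let $\D$ be a distribution on a finite set $X$. With rate $\eta$ and sample size $m$, the adversaries are as follows.
\begin{itemize}
\item \emph{Strong.} The adaptive adversary replaces at most $\eta m$ entries of $S\sim\D^m$. The oblivious adversary chooses $\D'$ with $\TV(\D,\D')\le\eta$.
\item \emph{Label noise.} The same, except that $X=X_0\times\zo$ and only the label in $\zo$ may change.
\item \emph{Subtractive.} The adaptive adversary deletes $\lfloor\eta m\rfloor$ entries of $S\sim\D^m$. The oblivious adversary chooses $\D'\le\D/(1-\eta)$.
\item \emph{Additive.} The adaptive adversary inserts $\lfloor\eta m\rfloor$ entries anywhere in $S\sim\D^{m-\lfloor\eta m\rfloor}$. The oblivious adversary chooses $\D'\ge(1-\eta)\D$.
\end{itemize}
Against an oblivious adversary the algorithm receives independent draws from $\D'$. All adversaries know $\D$. An algorithm solves a task in a model if it succeeds against every adversary of that model.
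\end{definition}

Our adaptive adversaries never reorder clean points, and they see neither the algorithm's state nor its coins. They do choose the positions of their corruptions, and this is essential. If the corrupted sample were shuffled for free, its first $n$ points would be a random subsample and \cite{BV25} would apply at no cost in memory.

\begin{definition}[Local and labeled families]
Let $\Sigma$ be a finite set. A family $(\D_\theta)_{\theta\in\Sigma^N}$ is \emph{local} if there are measures $w_{i,\sigma}$ on $X$, each of mass at most $1$, such that for every $\theta$ the measure $\sum_{i\in[N]}w_{i,\theta_i}$ has mass at least $1$ and $\D_\theta$ is its normalization. The family is \emph{labeled} if moreover $X=X_0\times\zo$ and $w_{i,\sigma}$ is the law of $(x,\ell_{i,\sigma}(x))$ for $x\sim\pi_i$, for some distributions $\pi_i$ and functions $\ell_{i,\sigma}:X_0\to\zo$.
\end{definition}

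For example, a random edge of an unknown graph (with one fixed loop added) gives a local family. A random equation of a linear system over $\F_2$ with unknown right-hand sides gives a labeled one.

\begin{definition}[Degree and advantage]
A function on a product set has \emph{degree} at most $K$ if it is a sum of functions that each depend on at most $K$ coordinates. Throughout, $\nu$ is a product distribution on $\Sigma^N$ with full support. For any distribution $\mu$ on $\Sigma^N$, let
\[
\Adv_K(\mu)=\max\Big\{\E_\mu[P] : \deg P\le K,\ \E_\nu[P^2]\le1\Big\}.
\]
\end{definition}
This is the norm of the low-degree likelihood ratio \cite{Hop18,KWB19}. It is always at least $1$, and $\Adv_K(\nu)=1$. We write $\|g\|_{\mu,\alpha}=(\E_\mu|g|^\alpha)^{1/\alpha}$.

\subsection{Our main result: Small memory means low degree}

\begin{theorem}[Main result]\label{thm:main}
There is an absolute constant $C$ with the following property. Fix a local family, a sample size $m$ and $\eta,\eps\in(0,1/2]$, and let $H=\log_2(4mN)/(\eps\eta)$. There is an adaptive subtractive adversary of rate $\eta$ such that the following holds. Let $f(\theta)$ be the probability that a given $p$-pass, $s$-bit algorithm accepts the corrupted sample from $\D_\theta$. For every $\nu$ and every integer $K\ge H^C ps$, there is a function $P$ of degree at most $K$ such that
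\[
\|f-P\|_{\mu,2}\le\eps+e^{-K/H^C}\sqrt{\Adv_{2K+2}(\mu)}\qquad\text{for every distribution $\mu$ on $\Sigma^N$.}
\]
If the family is labeled, the same holds in all four models.
\end{theorem}

Note that $\mu$ may be concentrated on a set of exponentially small $\nu$-measure, as planted distributions typically are.

\begin{corollary}[Low-degree hardness implies hardness]\label{cor:ld}
In the setting of Theorem~\ref{thm:main}, suppose $K\ge H^{C+1}ps$ and let $a=\Adv_{2K+2}(\mu)$. Then
\[
\Big|\E_\mu f-\E_\nu f\Big|\le\sqrt{(a^2-1)\E_\nu f}+6a\eps .
\]
In particular, as $\eps\to0$, the bound $a=O(1)$ rules out telling $\mu$ from $\nu$ with error $o(1)$, and $a=1+o(1)$ rules out any constant advantage.
\end{corollary}

We have not optimized $C$. When the low-degree moments match exactly, we get a sharper bound.

\begin{theorem}[Bounded independence]\label{thm:indep}
Take the adversary of Theorem~\ref{thm:main} with $\eps=1/40$. Suppose every set of $k\ge2$ coordinates has the same joint law under $\mu$ as under $\nu$. If $|\E_\mu f-\E_\nu f|\ge1/10$, then
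\[
ps\ge\Omega\Big(\frac{\eta k}{\log^2(2mN)}\Big)-O(\log(2mN)).
\]
\end{theorem}

\subsection{Adaptive and oblivious adversaries are not equivalent in bounded memory}

Let $q\ge16$ be a power of two and let $\Tr:\F_q\to\F_2$ be the trace. In the task $\textsc{Poly}_q$ there is an unknown polynomial $h$ over $\F_q$ of degree at most $q/4$. A sample is a uniform pair $(x,a)\in\F_q^*\times\F_q$ with the label $\Tr(a\,h(x))$. The goal is to decide, with probability at least $2/3$, whether $h(0)=0$.

\begin{theorem}[Exponential separation]\label{thm:sep}\leavevmode
\begin{enumerate}
\item Against oblivious additive or subtractive adversaries of rate $1/100$, $\textsc{Poly}_q$ can be solved in one pass with $O(\log q)$ bits and $\poly(q)$ samples. Against oblivious strong or label noise adversaries of rate $1/100$, it can be solved in one pass with $O(\log^2q)$ bits and $q^{O(\log q)}$ samples.
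\item Against adaptive adversaries of rate $\eta\le1/2$, in each of the four models, any $p$-pass, $s$-bit algorithm for $\textsc{Poly}_q$ with $m$ samples has
\[
ps\ge\Omega\Big(\frac{\eta q}{\log^2(mq)}\Big)-O(\log(mq)).
\]
\end{enumerate}
\end{theorem}

For constant $\eta$, either $ps\ge q^{1/3}$ or $m\ge\exp(\Omega(q^{1/3}))$. For quasipolynomial $m$ the bound is $ps\ge q/\polylog q$. This is tight up to logarithmic factors. Distinct polynomials give different labels to at least a third of all pairs, so for small constant $\eta$ it suffices to store $O(q\log q)$ samples and pick the polynomial that fits best.

Conversely, exponentially many samples always restore the equivalence, up to a constant factor in the budget. We state this in the framework of \cite{BV25}. A cost function is a map $\rho:X\times X\to[0,\infty]$ with $\rho(x,x)=0$. The $\rho$-adaptive adversary may change $S$ to any $S'$ with $\frac1m\sum_i\rho(S_i,S_i')\le1$. The $\rho$-oblivious adversary may choose any $\D'$ in the set $\mathcal C_\rho(\D)$ of distributions that can be coupled with $\D$ at expected cost at most $1$.

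\begin{theorem}[Equivalence with exponentially many samples]\label{thm:converse}
Let $A$ be a one-pass, $s$-bit algorithm using $n\ge2$ samples, let $|X|\ge2$, and let $\eps\in(0,1)$. There is a one-pass algorithm $A'$ with $s+O(\log(n\log|X|/\eps))$ bits and $\exp(O(n\log n\log|X|/\eps^2))$ samples such that the following holds. For every $\rho$, every $\D$ and every $\rho$-adaptive adversary, the output law of $A'$ is within total variation distance $3\eps$ of a mixture of output laws of $A$ under $(\eps\rho)$-oblivious adversaries.
\end{theorem}

\subsection{Unconditional lower bounds for constraint satisfaction and community detection}

In the stochastic block model with parameters $k\ge2$, $d>0$ and $\lambda\in[-\frac1{k-1},1]$, each of $n$ vertices gets an independent uniform color in $[k]$. Two vertices are joined independently, with probability $(1+(k-1)\lambda)d/n$ if their colors agree and $(1-\lambda)d/n$ otherwise.

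\begin{theorem}\label{thm:apps}\leavevmode
\begin{enumerate}
\item Fix $\delta\in(0,1/10]$. Suppose an algorithm samples uniform equations from a system of $O_\delta(1)\cdot n$ three-variable linear equations over $\F_2$ in $n$ variables. Suppose that, with probability $2/3$, it tells satisfiable systems from those in which at most a $\frac12+\delta$ fraction of the equations can be satisfied. Against adaptive adversaries of rate $\eta\le1/2$, in each of the four models, it needs
\[
ps\ge\Omega_\delta\big(\eta n/\log^2(mn)\big)-O_\delta(\log(mn)).
\]
\item Fix $k,d,\lambda$ with $d\lambda^2<1$. Suppose an algorithm samples $m\le\exp(n^{o(1)})$ uniform edges of a graph (with one fixed loop added) and tells the stochastic block model from $G(n,d/n)$ with error $o(1)$. Against adaptive subtractive adversaries of rate $\eta\in[n^{-o(1)},1/2]$, it needs $ps\ge n^{1-o(1)}$.
\end{enumerate}
\end{theorem}

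These bounds are about memory and not information. For small constant $\eta$, exhaustive search over $O(n)$ stored samples solves the first task. It also solves the second for planted colorings ($\lambda=-\frac1{k-1}$) with $2k\ln k<d<(k-1)^2$.

\subsection{Relation to earlier work}

\pparagraph{Statistical adversaries.}
Earlier separations between the two adversaries concern samples. They are polynomial for Gaussian mean testing \cite{CHLLN23} and support estimation \cite{BV25}, and unbounded on infinite domains \cite{LBK25}. The equivalence of \cite{BV25} makes no claim about memory, so our results do not contradict it. Diakonikolas, Kane, Pensia and Pittas \cite{DKPP22} give one-pass, low-memory algorithms for robust high-dimensional estimation against the oblivious adversary. We prove nothing about those particular tasks. The streaming separation of \cite{KMNS21} concerns an adversary that reacts to the algorithm's outputs. Separations between random and adversarial order, such as \cite{GM09}, let the adversary permute the stream.

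\pparagraph{Memory--sample tradeoffs.}
Strong tradeoffs are known for independent samples \cite{SVW16,Raz16,GKR20,RZ20,GSV26}. The sample bounds there are at most polynomial in the domain size. Remark~\ref{rem:barrier} explains why it is hard to do better without an adaptive adversary. Our bounds are exponential in a power of the domain size.

\pparagraph{The low-degree method.}
Hopkins \cite{Hop18} conjectured that, for symmetric problems, low-degree hardness implies hardness for noise-tolerant algorithms. Error-correcting codes refute several versions of this \cite{HW21,BHJK25}, and $\textsc{Poly}_q$ is an example of the same kind. Rigorous consequences are known for statistical queries \cite{BBHLS21}, for symmetric statistics and subgraph counts \cite{HKKLMT26}, and for eigenvalue tests \cite{CL26}. Corollary~\ref{cor:ld} covers all small-memory algorithms and needs no symmetry. It does need hardness beyond a fixed polylogarithmic degree, so it says nothing about planted clique.

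\pparagraph{Branching programs with noise.}
Haramaty, Lee and Viola \cite{HLV18} and Forbes and Kelley \cite{FK18} showed that bounded independence plus noise fools read-once tests. We take from \cite{FK18} the idea that noise damps the high-degree part of a prefix of the computation, while the suffix need only be bounded. Our programs may read each symbol exponentially many times. Unstable inputs also yield unconditional lower bounds for hazard-free circuits \cite{IKLLMS19}, by a different route through monotone complexity.

\section{Technical overview}\label{sec:overview}

A sample from a local family can be generated by querying one random coordinate of $\theta$. If that coordinate is erased, the result can be made to look like any of the four corruptions. So we study programs that query $\theta$ through erasures. For $\textsc{Poly}_q$, the string $\theta$ is the Reed--Solomon codeword $(h(x))_{x\ne0}$.

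\subsection{Two natural adversaries and why they fail}

Suppose the adversary erases a fixed set of coordinates. Then the program can interpolate from the others in logarithmic space. It never stores the erased set, because it can look the set up again whenever it needs a Lagrange coefficient. Suppose instead that the adversary erases a fresh random set at each step. Then the program repeats each query until it is answered. Refreshing the set every $\tau$ steps does no better. If $\tau$ is large the program finishes within one period, and if $\tau$ is small it waits.

\subsection{Our approach: Erasures at every time scale}

We spread the budget evenly over the $O(\log T)$ time scales of a computation of length $T$. Each coordinate is visible on a random set of times $V$ with the following property.

\begin{lemma}[The future does not determine the past]\label{lem:drift}
For an integer $T\ge1$ and $\zeta\in(0,1/2]$, let
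\[
L=\lceil\log_2(T+1)\rceil\qquad\text{and}\qquad\gamma=\frac{\zeta}{288L(L+2)}.
\]
There is a random set $V\subseteq\Z$ with $\Pr[t\notin V]\le\zeta$ for all $t\in\Z$ such that the following holds. For every $t\in[T]$ and every real function $g$ of $V\cap[1,t]$ with $g(\emptyset)=0$,
\[
\E\Big[\E\big[g\mid V\cap(t,T]\big]^2\Big]\le(1-\gamma)\E[g^2].
\]
\end{lemma}

\begin{definition}[Programs on a drifting input]
Let $V_1,\dots,V_N$ be independent copies of $V$, independent of $\theta$. Set $z_{i,t}=\theta_i$ if $t\in V_i$ and $z_{i,t}=\bot$ otherwise. A \emph{program} of width $W$ and length $T$ has states $[W]$, a start state and a set of accepting states. At step $t\in[T]$ it picks a coordinate $i$ from a distribution depending on $t$ and its state. It reads $z_{i,t}$ and moves to a random state whose law depends on $t$, the old state, $i$ and $z_{i,t}$.
\end{definition}

\begin{theorem}[Programs on a drifting input have low degree]\label{thm:program}
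Let $f(\theta)$ be the acceptance probability of such a program, let $K\ge0$ be an integer, and let $\kappa=(\gamma/16)^{100}$.
\begin{enumerate}
\item There is a $P$ of degree at most $K$ such that, for every $\mu$,
\[
\|f-P\|_{\mu,2}\le2TW^2\kappa^{-1}e^{-\kappa K}\sqrt{\Adv_{2K+2}(\mu)}.
\]
\item If $\mu$ and $\nu$ agree on every set of at most $2K+2$ coordinates, then $|\E_\mu f-\E_\nu f|\le4TW^2e^{-\gamma K/2}$.
\end{enumerate}
\end{theorem}

To prove this, we condition at time $t$ on everything that the rest of the computation can depend on. Define
\[
B^t=(B^t_1,\dots,B^t_N),\qquad B_i^t=\big(\theta_i,\ V_i\cap(t,T]\big),\qquad f_t(u)=\Pr[\text{the state after step $t$ is $u$}\mid B^t].
\]
Each $f_t(u)$ is a function of $N$ coordinates, and this function does not depend on the prior of $\theta$. We keep writing $\mu$ and $\nu$ for the laws of $B^t$ under the two priors. Under $\nu$ the coordinates are independent, and Lemma~\ref{lem:drift} tensorizes. Write $g^{=j}$ for the degree-$j$ part of $g$ (see Section~\ref{sec:prelim}).

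\begin{definition}
A function $g$ on a finite product probability space is \emph{$\gamma$-smooth} if $0\le g\le1$ and $\sum_je^{\gamma j}\|g^{=j}\|_2^2\le1$.
\end{definition}

\begin{lemma}[State probabilities are smooth]\label{lem:smooth}
Under $\nu$, every $f_t(u)$ is $\gamma$-smooth.
\end{lemma}

\begin{lemma}[Approximating smooth functions]\label{lem:approx}
Let $g$ be $\gamma$-smooth, with $0<\gamma\le1$ and $\kappa=(\gamma/16)^{100}$. For every integer $K\ge0$ there are real functions $P,P'$ of degree at most $K$ with $\|g-P\|_2\le e^{-\gamma K/2}$ and $\|g-P'\|_4\le\kappa^{-1}e^{-\kappa K}$.
\end{lemma}

So far we have not used the width, and we have learned nothing about $\mu$. The error $f_t-P_t$ of an approximation $P_t$ has high degree, so it could be large exactly where $\mu$ lives. The key step is to look instead at the difference between $P_t$ and the result of running one step of the program on $P_{t-1}$. This difference is small under $\nu$, and it has degree at most $K+1$. It is therefore small under $\mu$ as well. The later steps of the program are stochastic matrices and cannot amplify it. Summing over steps and states proves Theorem~\ref{thm:program}.

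\section{Preliminaries}\label{sec:prelim}

We write $[n]=\{1,\dots,n\}$. Intervals such as $(t,T]$ are intervals of integers.

\pparagraph{Orthogonal decomposition.}
We use the following standard facts \cite[Chapter~8]{OD14}. On a finite product probability space, every function has a unique orthogonal decomposition $g=\sum_{I\subseteq[N]}g_I$. The part $g_I$ lies in the tensor product, over $i\in I$, of the spaces of mean-zero functions of coordinate $i$. Put $g^{=j}=\sum_{|I|=j}g_I$. Then $g$ has degree at most $K$ exactly when $g^{=j}=0$ for all $j>K$. For $z\in[0,1]$, the function $\sum_jz^jg^{=j}$ is the expectation of $g$ after each coordinate is independently resampled with probability $1-z$. Its absolute value is therefore at most $\|g\|_\infty$.

\pparagraph{Renewal processes.}
Let $G$ be a bounded positive integer random variable. The stationary renewal set $V\subseteq\Z$ with gaps distributed as $G$ has $\Pr[t\in V]=1/\E G$ for every $t$. For a fixed $t$, define the positive integers
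\[
a=t+1-\max\big(V\cap(-\infty,t]\big),\qquad r=\min\big(V\cap(t,\infty)\big)-t .
\]
Their joint law is
\begin{equation}\label{eq:renewal}
\Pr[a=a_0,\ r=r_0]=\frac{\Pr[G=a_0+r_0-1]}{\E G}.
\end{equation}
All other gaps, on both sides, are independent copies of $G$ that are independent of $(a,r)$.

\pparagraph{The maximum principle in a strip.}
If an entire function is bounded on a closed strip and has modulus at most $1$ on its two boundary lines, then it has modulus at most $1$ on the whole strip. By applying linear functionals, this and Cauchy's coefficient estimate extend to functions with values in a finite-dimensional normed space.

\section{Constructing the erasures: Proofs of Lemmas~\ref{lem:drift} and~\ref{lem:smooth}}

We use a renewal process with heavy-tailed gaps, a type of noise model that goes back to \cite{BM63}. The property we need is a quantitative form of a positive angle between past and future, in the sense of Helson and Szeg\H{o} \cite{HS60}.

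\begin{proof}[Proof of Lemma~\ref{lem:drift}]
Let $M=2^{L+2}$ and $\delta=\zeta/(L+2)$. Set $\Pr[G=\ell]=\delta/\ell^2$ for $2\le\ell\le M$, and put the remaining mass on $1$. That mass is at least $1-\delta\ge\delta$, so $\Pr[G=\ell]\ge\delta/\ell^2$ for all $\ell\in[M]$. Also $\E G\le1+\delta\ln M\le1+\zeta\le2$. Let $V$ be the stationary renewal set. Then $\Pr[t\notin V]=1-1/\E G\le\zeta$.

\pparagraph{Reduction to two integers.}
Fix $t$ and $g$, and let $a,r$ be as in Section~\ref{sec:prelim}. Define $\varphi(a)=\E[g\mid a]$ and $\psi(r)=\E[\varphi(a)\mid r]$. The set $V\cap[1,t]$ is determined by $a$ and the gaps to the left. The set $V\cap(t,\infty)$ carries the same information as $r$ and the gaps to the right. Hence $\E[g\mid V\cap(t,\infty)]=\psi(r)$. By Jensen's inequality, the left side in the lemma is at most $\E\psi^2$, and $\E\varphi^2\le\E g^2$. It therefore suffices to show that
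\[
\Delta:=\E\big[(\varphi(a)-\psi(r))^2\big]=\E\varphi^2-\E\psi^2
\]
is at least $\gamma\E\varphi^2$. If $a\ge2^L$ then $a>t$, so $V\cap[1,t]$ is empty and $\varphi(a)=0$.

\pparagraph{Chaining through the scales.}
For $0\le j\le L$ let $I_j=[2^j,2^{j+1})$. Let $\varphi_j$ and $\psi_j$ be the root mean squares of $\varphi$ and $\psi$ under the uniform distribution on $I_j$. Thus $\varphi_L=0$.

The rectangles $I_j\times I_j$ and $I_{j+1}\times I_j$, for $0\le j<L$, are disjoint. Each has at least $4^j$ points, and on each we have $a+r-1<6\cdot2^j\le M$. By \eqref{eq:renewal}, each of their points has probability at least $\delta/(72\cdot4^j)$. By the triangle inequality in $L^2$, the uniform average of $(\varphi(a)-\psi(r))^2$ over $I_i\times I_j$ is at least $(\varphi_i-\psi_j)^2$. Therefore
\[
\Delta\ge\frac\delta{72}\sum_{j=0}^{L-1}\Big((\varphi_j-\psi_j)^2+(\psi_j-\varphi_{j+1})^2\Big).
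\]
Since $\varphi_L=0$, each $\varphi_j$ is a telescoping sum of at most $2L$ of these differences. Cauchy--Schwarz gives $\varphi_j^2\le144L\Delta/\delta$.

Finally, $\Pr[a=a_0]=\Pr[G\ge a_0]/\E G$ is nonincreasing in $a_0$. This implies $\sum_{j\ge0}2^j\Pr[a=2^j]\le2$, and also
\[
\E\varphi^2\le\sum_{j=0}^{L-1}2^j\Pr[a=2^j]\,\varphi_j^2\le\frac{288L\Delta}\delta=\frac\Delta\gamma.\qedhere
\]
\end{proof}

The next proof uses the standard tensorization of maximal correlation \cite{Wit75}.

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
The function $f_0(u)$ is constant, so assume $t\ge1$. Let $Y_i=(z_{i,1},\dots,z_{i,t})$, and let $U_i$ be the operator that maps a function $y$ of $Y_i$ to $\E[y\mid B_i^t]$.

Suppose $\E y=0$, and put $g=y-y(\bot,\dots,\bot)$. For each fixed value of $\theta_i$, this is a function of $V_i\cap[1,t]$ that vanishes on the empty set. Applying Lemma~\ref{lem:drift} and averaging over $\theta_i$ gives
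\[
\|y\|_2^2-\|U_iy\|_2^2=\E\big[\Var(y\mid B^t_i)\big]=\E\big[\Var(g\mid B^t_i)\big]\ge\gamma\E g^2\ge\gamma\|y\|_2^2 .
\]
So $U_i$ fixes constants, maps mean-zero functions to mean-zero functions, and has norm at most $\sqrt{1-\gamma}$ on the latter.

Let $Q(Y_1,\dots,Y_N)\in[0,1]$ be the probability, over the program's coins, that the state after step $t$ is $u$. Under $\nu$ the pairs $(Y_i,B_i^t)$ are independent. Hence $f_t(u)=UQ$ with $U=U_1\otimes\dots\otimes U_N$. It follows that $f_t(u)_I=UQ_I$ and $\|UQ_I\|_2^2\le(1-\gamma)^{|I|}\|Q_I\|_2^2$. Since $e^\gamma(1-\gamma)\le1$ and $\|Q\|_2\le1$, the lemma follows.
\end{proof}

\section{Approximation in the fourth moment: Proof of Lemma~\ref{lem:approx}}

For the $L^2$ bound, take $P=\sum_{j\le K}g^{=j}$. The rest of this section proves the $L^4$ bound, for which plain truncation is not enough. Complex noise operators have been used for related estimates in \cite{MN14,EI20}. Composing with an analytic map before truncating a Taylor series is a device from \cite{Bar16}.

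Let $\beta=\gamma/2$ and $F(z)=\sum_jz^jg^{=j}$. This is a polynomial in $z\in\mathbb C$ whose values are complex functions on the product space. We know that
\begin{equation}\label{eq:known}
\|F(z)\|_\infty\le1\ \text{ for }z\in[0,1],\qquad\qquad\|F(z)\|_2\le1\ \text{ for }|z|\le e^\beta .
\end{equation}
Let $\Omega=\{0\}\cup\{e^{-w}:|\im w|\le\re w\}$. A nonzero $z$ is in $\Omega$ exactly when $|\arg z|\le\ln(1/|z|)$.

\pparagraph{Step 1: $\|F(e^{\beta/4}z)\|_4\le1$ for all $z\in\Omega$.}
Define $J(u)=F(\exp(\beta-\beta\cosh u))$. On the strip $|\im u|\le\pi/2$ we have $\re\cosh u\ge0$. So $J$ is bounded on this strip, and \eqref{eq:known} gives $\|J(u)\|_2\le1$ there. For real $u$ it gives $\|J(u)\|_\infty\le1$.

Fix $u_0$ with $0<|\im u_0|\le\pi/4$. Consider the pointwise product $J(u_0+v)J(u_0-v)$ as a function of $v$ on the strip $|\im v|\le|\im u_0|$. Both arguments have imaginary part at most $\pi/2$ in absolute value, so the product is bounded. On each boundary line one argument is real, so the product has $L^2$ norm at most $1$ there. The maximum principle at $v=0$ gives $\|J(u_0)^2\|_2\le1$. Hence $\|J(u)\|_4\le1$ whenever $|\im u|\le\pi/4$.

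Now let $z=e^{-w}$ with $|\im w|\le\re w$, and put $c=3/4+w/\beta$. Then $e^{\beta/4}z=\exp(\beta-\beta c)$. Since $\re c-|\im c|\ge3/4$, we have $\re c>0$ and $\re(c^2)\ge9/16$. Write $c=\cosh(x+iy)$ with $|y|\le\pi$. From $\cosh x\cos y=\re c>0$ we get $|y|<\pi/2$. From $\cosh2x\cos2y=\re(2c^2-1)>0$ we then get $|y|<\pi/4$. This proves Step~1 for $z\ne0$. For $z=0$ it follows from \eqref{eq:known}.

\pparagraph{Step 2: The map $\phi(\xi)=1-(1-\xi)^{1/100}$ sends the open unit disc into $\Omega$.}
Let $y=(1-\xi)^{1/100}$, using the principal branch, and let $z=1-y$. Since $|y|\le2^{1/100}$ and $|\arg y|\le\pi/200$,
\[
0<\re y\le1.007\qquad\text{and}\qquad|\im z|=|\im y|\le0.016\re y\le0.0162 .
\]
If $|z|\le e^{-\pi}$ then $z\in\Omega$. Otherwise $|z|>0.043$, so $|\re z|\ge0.039$. As $\re z\ge-0.007$, this means $\re z\ge0.039$. Therefore
\[
|\arg z|\le\frac{|\im z|}{\re z}\le\frac{\re y}2\le\re y-|\im y|\le1-|z|\le\ln\frac1{|z|}.
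\]

\pparagraph{Step 3: Truncation.}
Expand $F(e^{\beta/4}\phi(\xi))=\sum_{k\ge0}c_k\xi^k$ on the open unit disc. By Steps 1 and 2 and Cauchy's estimate, $\|c_k\|_4\le1$. Since $\phi(0)=0$ and $\phi$ has real Taylor coefficients, $c_k$ is a real linear combination of $g^{=0},\dots,g^{=k}$.

Let $\kappa_0=(1-e^{-\beta/4})^{100}\ge(\beta/8)^{100}=\kappa$. Then $e^{\beta/4}\phi(1-\kappa_0)=1$, so $g=F(1)=\sum_kc_k(1-\kappa_0)^k$. The function $P'=\sum_{k\le K}c_k(1-\kappa_0)^k$ has degree at most $K$, and
\[
\|g-P'\|_4\le\sum_{k>K}(1-\kappa)^k\le\kappa^{-1}e^{-\kappa K}.
\]
This proves Lemma~\ref{lem:approx}.\qed

\section{From the product prior to every prior: Proof of Theorem~\ref{thm:program}}

We prove both parts together, with the following choices:
\[
\begin{array}{llll}
\text{Part 1:}&\alpha=4,&\ \xi=\kappa^{-1}e^{-\kappa K},&\ \Lambda=\sqrt{\Adv_{2K+2}(\mu)};\\[2pt]
\text{Part 2:}&\alpha=2,&\ \xi=e^{-\gamma K/2},&\ \Lambda=1.
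\end{array}
\]

\pparagraph{Low-degree functions that are small under $\nu$ are small under $\mu$.}
Let $R$ be a real function of $B^t$ of degree at most $K+1$. The sets $V_i$ are independent of $\theta$, so $Q(\theta)=\E[R^2\mid\theta]$ has degree at most $2K+2$. In Part 1, $\E_\mu Q\le\Lambda^2\|Q\|_{\nu,2}\le\Lambda^2\|R\|_{\nu,4}^2$, where the second inequality is Jensen's. In Part 2, $\E_\mu Q=\E_\nu Q$. In both cases
\begin{equation}\label{eq:transfer}
\|R\|_{\mu,2}\le\Lambda\|R\|_{\nu,\alpha}.
\end{equation}

\pparagraph{One step of the program.}
Regard $f_t=(f_t(u))_{u\in[W]}$ as a row vector. For a vector-valued function $g$, let $\|g\|_{\mu,\alpha}$ be the $L^\alpha(\mu)$ norm of $\sum_u|g(u)|$. Let $A_t$ be the transition matrix of step $t$ given $z_{1,t},\dots,z_{N,t}$. It is stochastic. Each of its entries is a sum over $i$ of a function of $z_{i,t}$, and $z_{i,t}$ is determined by $B_i^{t-1}$. So each entry has degree at most $1$ as a function of $B^{t-1}$.

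For a vector-valued function $g$ of $B^{t-1}$, define
\[
\mathcal T_tg=\E\big[gA_t\mid B^t\big].
\]
This expectation averages, independently for each $i$, over whether $t\in V_i$, given $V_i\cap(t,T]$. Hence $\mathcal T_t$ is the same operator under every prior. It has three properties.
\begin{enumerate}
\item $f_t=\mathcal T_tf_{t-1}$. Indeed, $f_{t-1}A_t$ is the law of the state after step $t$ given $B^{t-1}$, and $B^t$ is a function of $B^{t-1}$.
\item $\mathcal T_t$ raises the degree by at most $1$.
\item $\mathcal T_t$ does not increase $\|\cdot\|_{\mu,2}$ or $\|\cdot\|_{\nu,\alpha}$. This follows from Jensen's inequality, since a stochastic matrix does not increase the $\ell_1$ norm of a row vector.
\end{enumerate}

\pparagraph{The induction.}
Let $P_0=f_0$, which is constant. For $t\ge1$, Lemmas~\ref{lem:smooth} and~\ref{lem:approx} give a vector $P_t$ with entries of degree at most $K$ and $\|f_t-P_t\|_{\nu,\alpha}\le W\xi$. This choice does not involve $\mu$. Define $R_t=\mathcal T_tP_{t-1}-P_t$. By property 1,
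\begin{equation}\label{eq:step}
f_t-P_t=\mathcal T_t(f_{t-1}-P_{t-1})+R_t .
\end{equation}
We use \eqref{eq:step} twice. Under $\nu$, together with property 3, it gives $\|R_t\|_{\nu,\alpha}\le2W\xi$. By property 2, each of the $W$ entries of $R_t$ has degree at most $K+1$. So \eqref{eq:transfer} gives $\|R_t\|_{\mu,2}\le2W^2\xi\Lambda$. Under $\mu$, \eqref{eq:step} and property 3 now give
\[
\|f_t-P_t\|_{\mu,2}\le\|f_{t-1}-P_{t-1}\|_{\mu,2}+2W^2\xi\Lambda .
\]
Hence $\|f_T-P_T\|_{\mu,2}\le2TW^2\xi\Lambda$.

The variable $B^T$ is just $\theta$. Let $P$ be the sum of $P_T(u)$ over the accepting states $u$. Then $\|f-P\|_{\mu,2}\le2TW^2\xi\Lambda$, which is Part 1. For Part 2, apply this bound to both $\mu$ and $\nu$, and use $\E_\mu P=\E_\nu P$.\qed

\section{From programs to samples: Proofs of Theorems~\ref{thm:main} and~\ref{thm:indep}}

\begin{lemma}[Simulating the corrupted stream]\label{lem:sim}
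In the setting of Theorem~\ref{thm:main}, let $\zeta=\eps\eta/4$ and $T=\lceil4Nm/\eps\rceil$. In each of the stated models there is an adaptive adversary of rate $\eta$ with the following property. The acceptance probability $f$ of any $p$-pass, $s$-bit algorithm is within $\eps$, at every $\theta$, of a sum of at most $2^{ps}$ acceptance probabilities of programs of length $T$ and width $W=(m+1)2^{ps}$.
\end{lemma}

\begin{proof}
Fix $\theta$. For $t=1,2,\dots$ draw a uniform $i_t\in[N]$. Call step $t$ \emph{hidden} if $t\notin V_{i_t}$ and \emph{visible} otherwise. Each step may produce a \emph{clean} point and may \emph{emit} a point. For a labeled family we also draw $x_t\sim\pi_{i_t}$ and a fair bit $b_t$, and write $\ell_t=\ell_{i_t,\theta_{i_t}}(x_t)$.
\begin{itemize}
\item \emph{Subtractive.} Draw a clean point from $w_{i_t,\theta_{i_t}}$, producing nothing with the missing probability. Emit the point if the step is visible.
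\item \emph{Label noise and strong.} The clean point is $(x_t,\ell_t)$. Emit it if the step is visible, and emit $(x_t,b_t)$ otherwise.
\item \emph{Additive.} The point $(x_t,b_t)$ is clean if $b_t=\ell_t$. Emit it if it is clean or the step is hidden.
\end{itemize}
In every case, the law of what step $t$ emits is determined by $i_t$ and $z_{i_t,t}$. The clean points are independent draws from $\D_\theta$. They, and the steps at which they occur, are independent of the sets $V_i$. Let $m'=m-\lfloor\eta m\rfloor$ in the subtractive case and $m'=m$ otherwise.

\pparagraph{The adversary.}
Let $\tau$ be the step that produces the $m$th clean point. Then $\E\tau\le2Nm$, so $\Pr[\tau>T]\le\eps/2$. Let $Z$ count the steps $t\le\tau$ at which what is emitted differs from what is produced as clean. Every such step is hidden. Given all the randomness other than the sets $V_i$, each step is hidden with probability at most $\zeta$. So $\E Z\le\zeta m$ in the first two cases, and $\E Z\le\zeta\E\tau=2\zeta m$ in the third. By Markov's inequality, $\Pr[Z>\eta m]\le\eps/2$.

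Suppose $\tau\le T$ and $Z\le\eta m$. Then at least $m'$ points are emitted by step $\tau$, and the first $m'$ of them are a legal corrupted sample. In the subtractive case they are a subsequence of the first $m$ clean points. In the second case they differ from those points in at most $\eta m$ labels. In the additive case they contain the first $m-\lfloor\eta m\rfloor$ clean points as a subsequence.

The adversary draws the whole process conditioned on the clean sample it is given. It outputs the first $m'$ emitted points if the two inequalities hold, and any legal sample otherwise. Thus $f(\theta)$ is within $\eps$ of
\[
\tilde f(\theta)=\Pr[\text{$m'$ points are emitted by step $T$, and the algorithm accepts the first $m'$}].
\]

\pparagraph{The programs.}
Let $u_0$ be the start state of the algorithm. For each tuple $(u_1,\dots,u_{p-1})$ of states, define a program as follows. It generates the emitted stream, counts its points up to $m'$, and runs all $p$ passes on these points in parallel with independent coins. Pass $j$ starts in state $u_{j-1}$. The program accepts if the count reaches $m'$, each pass $j<p$ ends in $u_j$, and pass $p$ accepts. Its width is at most $W$. On any fixed stream of $m'$ points, it accepts with exactly the probability that the algorithm ends its first $p-1$ passes in $u_1,\dots,u_{p-1}$ and then accepts. Summing over the tuples gives $\tilde f$.
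\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Part 1 of Theorem~\ref{thm:program} to each program of Lemma~\ref{lem:sim}, and let $P$ be the sum of the approximations. Then
\[
\|f-P\|_{\mu,2}\le\eps+2^{3ps+1}T(m+1)^2\kappa^{-1}\cdot e^{-\kappa K}\sqrt{\Adv_{2K+2}(\mu)}.
\]
We have $H\ge8$, $\log T=O(H)$ and $1/\zeta=O(H)$. So $1/\kappa\le H^{O(1)}$, and the factor before $e^{-\kappa K}$ is $\exp(O(Hps))$. If $C$ is large enough and $K\ge H^Cps$, this factor is at most $e^{\kappa K/2}$, and $\kappa/2\ge H^{-C}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ld}]
Now $e^{-K/H^C}\le e^{-H}\le\eps$. Hence $\|f-P\|_{\mu,2}\le2a\eps$ and $\|f-P\|_{\nu,2}\le2\eps$. The projection of $d\mu/d\nu$ to degree at most $2K+2$ has mean $1$ and norm $a$ in $L^2(\nu)$. By Cauchy--Schwarz,
\[
\Big|\E_\mu P-\E_\nu P\Big|\le\sqrt{a^2-1}\,\sqrt{\Var_\nu P}\le\sqrt{a^2-1}\,\Big(\sqrt{\Var_\nu f}+2\eps\Big).
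\]
Add the two approximation errors and use $\Var_\nu f\le\E_\nu f$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:indep}]
Take $K=\lfloor k/2\rfloor-1$. Lemma~\ref{lem:sim} and Part 2 of Theorem~\ref{thm:program} give
\[
\tfrac1{10}\le\tfrac1{20}+2^{3ps+2}T(m+1)^2e^{-\gamma K/2}.
\]
Here $T=160Nm$ and $\gamma=\Omega(\eta/\log^2(2mN))$. Taking logarithms proves the claim.
\end{proof}

\section{The separation and the applications}

\subsection{What oblivious adversaries allow}

Independent samples give an algorithm consistent access to a table of probabilities that it cannot afford to store. The tool is rounding with a random shift, as in \cite{SZ99,ILPS22}.

\begin{lemma}[Consistent table access]\label{lem:table}
Let $r$ be a positive integer. Let $B$ be a deterministic algorithm that has read-only access to a table of multiples of $1/r$ indexed by $X$, and that halts using $s\ge\log_2(2r|X|)$ bits of workspace. There is a one-pass algorithm with $O(s)$ bits and $2^{O(s)}$ samples that does the following. Given independent draws from any $\D'$, with probability at least $0.9$ it outputs $B(\widetilde\D)$ for some table $\widetilde\D$ with $\max_x|\widetilde\D(x)-\D'(x)|<1/r$.
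\end{lemma}

\begin{proof}
Let $b=100|X|$. Draw and store a uniform $j\in\{0,\dots,b-1\}$, and define $\widetilde\D(x)=\lfloor r\D'(x)+j/b\rfloor/r$. For each $x$, at most one value of $j$ puts $r\D'(x)+j/b$ at distance less than $1/(2b)$ from an integer. So with probability at least $0.99$ this happens for no $x$. In that case, any estimate of $\D'(x)$ with error less than $1/(2br)$ rounds to $\widetilde\D(x)$.

Simulate $B$. Whenever it reads an entry, estimate that entry from $O(b^2r^2s)$ fresh samples and round. There are at most $2^{O(s)}$ reads. By Hoeffding's inequality and a union bound, all the estimates are accurate enough with probability $0.99$.
\end{proof}

\begin{remark}\label{rem:barrier}
If $\mathsf{NP}\subseteq\mathsf L/\poly$, then logarithmic space with advice can decide whether some assignment satisfies equations of total weight at least $3/4$ in a weighted 3XOR system. Lemma~\ref{lem:table} with $r=100|X|$ then solves the first task of Theorem~\ref{thm:apps} with $O(\log n)$ bits and $\poly(n)$ samples, against oblivious adversaries of rate $1/100$. So our lower bound cannot be extended to oblivious adversaries, or to clean data, without separating these classes.
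\end{remark}

\subsection{Proof of Theorem~\ref{thm:sep}}

\pparagraph{The lower bound.}
Let $\Sigma=\F_q$ and index the $N=q-1$ coordinates by $x\in\F_q^*$. Let $\pi_x$ be uniform on the pairs $(x,a)$, and let $\ell_{x,\sigma}(x,a)=\Tr(a\sigma)$. This is a labeled family. Let $\nu$ be uniform. For $c\in\zo$, let $\mu_c$ be the law of $(h(x))_{x\ne0}$ for a uniform $h$ of degree at most $q/4$ with $h(0)=c$. By interpolation, any $q/4$ coordinates are uniform under $\mu_c$. A correct algorithm has $|\E_{\mu_0}f-\E_{\mu_1}f|\ge1/3$, so $|\E_{\mu_c}f-\E_\nu f|\ge1/6$ for some $c$. Now apply Theorem~\ref{thm:indep} with $k=q/4$.

\pparagraph{Recovering most symbols.}
For the upper bounds, note that $\D$ gives mass $u=1/(q(q-1))$ to each point of its support, and that $\TV(\D,\D')\le1/100$ in all four models. By Lemma~\ref{lem:table}, it suffices to give a small-space algorithm that reads a table $\widetilde\D$ within $u/4$ of $\D'$.

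Call a point \emph{heavy} if its entry is at least $u/2$. Call it \emph{misjudged} if it is in the support of $\D$ and not heavy, or outside the support and heavy. At a misjudged point $|\D'-\D|\ge u/4$, so there are at most $0.08\,q(q-1)$ such points. Call $x$ \emph{damaged} if at least $q/4$ points with first coordinate $x$ are misjudged. At most $q/3$ values of $x$ are damaged.

Say that $v\in\F_q$ is \emph{plausible} at $x$ if more than $3q/4$ of the $q$ points $(x,a,\Tr(av))$ are heavy. For $v\ne h(x)$, exactly $q/2$ of these points lie in the support of $\D$. Let $y(x)$ be the plausible value if there is exactly one, and $\bot$ otherwise. Then $y(x)$ can be computed with $O(\log q)$ bits, and $y(x)=h(x)$ whenever $x$ is not damaged.

\pparagraph{Subtractive and additive contamination.}
In the subtractive case no point outside the support is heavy, so no wrong value is plausible. In the additive case every point of the support is heavy, so $h(x)$ is always plausible. Either way, $y(x)\in\{h(x),\bot\}$. The set $Y=\{x:y(x)\ne\bot\}$ has more than $q/4$ elements, so
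\[
h(0)=\sum_{x\in Y}y(x)\prod_{x'\in Y\setminus\{x\}}\frac{x'}{x'-x}.
\]
Two nested loops evaluate this with $O(\log q)$ bits.

\pparagraph{Strong contamination and label noise.}
Replace $\bot$ by $0$, so that $y$ differs from $h$ in at most $e=\lfloor q/3\rfloor$ places. Following Welch and Berlekamp \cite{WB86}, consider the linear system
\[
E(0)=1,\qquad Q(0)=0,\qquad Q(x)=y(x)E(x)\quad\text{for all }x\in\F_q^*,
\]
whose unknowns are the coefficients of polynomials $E$ and $Q$ with $\deg E\le e$ and $\deg Q\le e+q/4$. If $h(0)=0$, then $E(t)=\prod_{x:y(x)\ne h(x)}(1-t/x)$ and $Q=hE$ form a solution. Conversely, in any solution $Q-hE$ has at least $q-1-e>e+q/4$ roots. So $Q=hE$, and hence $h(0)=0$.

It remains to test solvability. Written over $\F_2$, the system has size $\poly(q)$ and its entries can be computed with $O(\log q)$ bits. Matrix rank over $\F_2$ is in uniform $\mathsf{NC}^2$ \cite{Mul87}, and so here it can be computed with $O(\log^2q)$ bits \cite{Bor77}. Comparing two ranks decides solvability.\qed

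\subsection{Proof of Theorem~\ref{thm:apps}}

\pparagraph{Linear equations.}
Choose $N=\lceil\delta^{-2}\rceil n$ independent uniform triples from $[n]$. If the indicator vectors of $j$ triples sum to zero over $\F_2$, then $j$ is even and the triples cover at most $3j/2$ elements. For $j\le n/2$, the probability that there are $j$ such triples is at most
\[
\binom Nj\binom n{3j/2}\Big(\frac{3j}{2n}\Big)^{3j}\le\Big(O_\delta(1)\sqrt{j/n}\Big)^j .
\]
For a small enough $c=c(\delta)>0$, the sum over even $2\le j\le cn$ is less than $1$. So we can fix triples of which any $\lfloor cn\rfloor$ are linearly independent.

Let $\theta\in\F_2^N$ list the right-hand sides. This gives a labeled family. Let $\nu$ be uniform, and let $\mu$ be the law of the right-hand sides produced by a uniform assignment. Every system drawn from $\mu$ is satisfiable, and any $\lfloor cn\rfloor$ coordinates are uniform under $\mu$. Under $\nu$, some assignment satisfies more than a $\frac12+\delta$ fraction of the equations with probability at most $2^ne^{-2\delta^2N}=o(1)$. A correct algorithm therefore has $|\E_\mu f-\E_\nu f|\ge1/3-o(1)$, and Theorem~\ref{thm:indep} applies.

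\pparagraph{Community detection.}
We use the following bound.
\begin{fact}[\cite{BBKMW21}]
Fix $k,d,\lambda$ with $d\lambda^2<1$. Let $\mu$ be the stochastic block model and $\nu=G(n,d/n)$, viewed as distributions on edge indicators. Then $\Adv_D(\mu)=O(1)$ for every $D=o(n/\log n)$.
\end{fact}
For each pair $e$ of vertices, let $w_{e,1}$ be the point mass at $e$ and let $w_{e,0}=0$. Add one coordinate that is an independent fair bit under both priors and always contributes the point mass at the loop. This gives a local family and does not change the advantage. Take $\eps=1/\log n$ and $K=\lfloor n/\log^2n\rfloor$, so that $H=n^{o(1)}$. If $ps\le K/H^{C+1}$, then Corollary~\ref{cor:ld} rules out error $o(1)$. Hence $ps\ge n^{1-o(1)}$.\qed

\section{Exponentially many samples suffice: Proof of Theorem~\ref{thm:converse}}

An adversary cannot drift quickly at too many scales at once. We choose a random window at a random scale, as in the prediction algorithms of \cite{Dru13,QV19}. We also use the following claim of Blanc and Valiant.

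\begin{fact}[\cite{BV25}]\label{fact:lip}
For any cost function $\rho$, distributions $\D_1,\D_2$ and $\D_1'\in\mathcal C_\rho(\D_1)$, some $\D_2'\in\mathcal C_\rho(\D_2)$ has $\TV(\D_1',\D_2')\le\TV(\D_1,\D_2)$.
\end{fact}

\pparagraph{The algorithm.}
Let $J=\lceil n\ln|X|/\eps^2\rceil$, $b=\lceil n^2|X|/\eps^2\rceil$ and $m=bn^J$. Split $[m]$ recursively into $n$ equal intervals, forming a tree of depth $J$. The algorithm $A'$ picks a uniform depth $j\in\{0,\dots,J-1\}$ and a uniform interval $v$ at that depth. It feeds $A$ one uniform point from each of the $n$ children of $v$, in order.

Each uniform choice can be made online, by taking the current candidate with probability one over the number of candidates that remain. Since transitions may depend on the position, $A'$ stores only $j$, a constant number of flags and the state of $A$.

\pparagraph{The points are nearly identically distributed.}
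Fix the clean sample $S$ and the corrupted sample $S'$. Let $\pi_v$ be the empirical distribution of $S'$ on $v$, and let $\mathrm{Ent}$ denote entropy in nats. Given $v$, the input to $A$ has law $\bigotimes_c\pi_c$, where $c$ ranges over the children of $v$. Its KL divergence from $\pi_v^n$ is
\[
\sum_cd_{\mathrm{KL}}(\pi_c\,\|\,\pi_v)=n\Big(\mathrm{Ent}(\pi_v)-\frac1n\sum_c\mathrm{Ent}(\pi_c)\Big).
\]
Averaged over $v$ and $j$, this telescopes to at most $n\ln|X|/J\le\eps^2$. By the inequalities of Pinsker and Jensen, the expected total variation distance is at most $\eps$.

\pparagraph{Their distribution is nearly a legal corruption.}
The average cost of the corruption on $v$ has expectation at most $1$. So with probability at least $1-\eps$ it is at most $1/\eps$. In that case $\pi_v\in\mathcal C_{\eps\rho}(\widehat\D_v)$, where $\widehat\D_v$ is the empirical distribution of $S$ on $v$. Fact~\ref{fact:lip} then gives $\D'\in\mathcal C_{\eps\rho}(\D)$ with $\TV(\pi_v^n,(\D')^n)\le n\,\TV(\widehat\D_v,\D)$. In the other case, set $\D'=\D$.

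The interval $v$ is independent of $S$ and has length at least $b$, so $\E[\TV(\widehat\D_v,\D)]\le\sqrt{|X|/b}\le\eps/n$. Adding the three errors and using convexity, the input to $A$ is within total variation distance $3\eps$ of the mixture $\E[(\D')^n]$.\qed

\end{document}
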